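# Sharp Conditions for the Iterates of Adam to Converge on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the polynomial schedules under which the iterates of stochastic Adam converge to a minimizer of a convex function. Let the step size be proportional to $k^{-\alpha}$ and let the second-moment parameter be $1-k^{-q}$, with $\alpha,q\in(0,1]$. For bounded unbiased gradient estimates, we prove that: (a) the iterates converge almost surely on every convex problem if and only if $\alpha+q/2>1$; (b) they converge on every smooth convex problem if and only if either $\alpha+q/2>1$, or $\alpha>2/3$ and $\alpha+q>1$; (c) the positive results extend to full-matrix preconditioners that need not be monotone or convergent. We assume neither a unique minimizer, nor bounded iterates, nor a Łojasiewicz inequality. The main tool is a length bound for curves that descend a convex function obliquely, apart from arbitrary interruptions of finite total length.

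## 1 Introduction

Consider stochastic gradient descent (SGD) on a Lipschitz convex function that attains its minimum. If the step sizes are square summable but not summable, the iterates converge almost surely to one of the minimizers. The proof observes that the squared distance to any minimizer is nearly a supermartingale (Robbins and Siegmund, 1971).

We ask when the same conclusion holds for Adam (Kingma and Ba, 2015). Given gradient estimates $g_k$ and $m_0=v_0=0$, the method is
$$
m_k=\beta m_{k-1}+(1-\beta)g_k,\qquad v_k=(1-\delta_k)v_{k-1}+\delta_kg_k^2,\qquad x_{k+1}=x_k-\frac{\eta_km_k}{\sqrt{v_k}+\varepsilon},
$$
with all operations taken coordinatewise. Here $\beta\in[0,1)$ and $\varepsilon>0$, and the case $\beta=0$ is RMSProp. A constant $\delta_k$ can make Adam fail on convex problems (Reddi et al., 2018), so we use the schedules
$$
\eta_k=\eta k^{-\alpha},\qquad \delta_k=k^{-q},\qquad \eta>0,\quad \alpha,q\in(0,1].
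$$
Such schedules appear in Shazeer and Stern (2018) and Zou et al. (2019).

The argument for SGD does not carry over. Adam descends in a metric that may keep changing forever, and progress in one metric can increase distances in the next. The iterates could therefore travel indefinitely along the set of minimizers. We identify exactly the pairs $(\alpha,q)$ for which this cannot happen.

### 1.1 Notation and Assumptions

Norms are Euclidean, or the corresponding operator norms. We write $|I|$ for Lebesgue measure and $\partial f$ for the subdifferential. The filtration $(\mathcal F_k)$ records the first $k$ steps, and $x_1$ is deterministic.

**Definition 1 (Convex problem).** A convex problem consists of a convex $G$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ with a nonempty set of minimizers $X^*$, together with estimates satisfying
$$
\|g_k\|\le G,\qquad h_k:=\mathbb E[g_k\mid\mathcal F_{k-1}]\in\partial f(x_k).
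$$
The problem is *smooth* if $f$ has a Lipschitz gradient.

**Definition 2 ($q$-regular method).** A $q$-regular method is a recursion $x_{k+1}=x_k-\eta_kP_km_k$, with $m_k$ and $\eta_k$ as above. The matrices $P_k$, $k\ge0$, are symmetric and $\mathcal F_k$-measurable. For some constants $\mu\in(0,1]$ and $C_0$, they satisfy
$$
\mu I\preceq P_k\preceq\mu^{-1}I, \tag{1}
$$
$$
\sum_{k=a}^b\|P_k-P_{k-1}\|\le C_0\Big(1+\sum_{k=a}^bk^{-q}\Big)\quad\text{for all }1\le a\le b. \tag{2}
$$

Adam is $q$-regular. Each coordinate of $\sqrt{v_k}$ lies in $[0,G]$ and falls by at most $G\delta_k$ at step $k$. Its variation over steps $a,\dots,b$ is thus at most $G+2G\sum_{k=a}^b\delta_k$, and $u\mapsto1/(u+\varepsilon)$ is Lipschitz on $[0,G]$. The bias correction $1/(1-\beta^k)$ can be absorbed into $P_k$. The definition also covers $P_k=(V_k+\varepsilon I)^{-1/2}$ with $V_k=(1-\delta_k)V_{k-1}+\delta_kg_kg_k^\top$.

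| Class of problems | Adam converges on all of them if and only if | Sufficiency | Necessity |
|---|---|---|---|
| Convex | $\alpha+q/2>1$ | Theorem 4 | Theorem 6(a) |
| Smooth convex | $\alpha+q/2>1$, or $\alpha>2/3$ and $\alpha+q>1$ | Theorems 4, 5 | Theorem 6(b) |

*Table 1: Conditions for almost sure convergence of the iterates to a minimizer. They do not depend on $\eta$, $\varepsilon$ or $\beta$.*

For example, with $q=0.8$ the threshold is $\alpha>0.6$ in both classes. The range $\alpha>1/2$ familiar from SGD is recovered only at $q=1$.

### 1.2 Prior Work

Most analyses of Adam bound a measure of stationarity (Zou et al., 2019; Défossez et al., 2022; Liu, 2026), which does not decide whether the iterates converge. Barakat and Bianchi (2021) show that bounded iterates approach the critical set, and converge when that set is finite or countable. Xiao et al. (2024) treat nonsmooth objectives and show that cluster points of bounded iterates are stationary. Bensaid et al. (2024) prove convergence of the iterates for deterministic variants of momentum and RMSProp under a Łojasiewicz inequality. Smooth convex functions can fail even the generalized form of that inequality (Bolte et al., 2010; Bolte and Pauwels, 2022).

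Under convexity alone, the closest result is that of Traoré and Pauwels (2021), for deterministic AdaGrad on smooth functions. Their metrics are monotone and convergent, so variable-metric Fejér monotonicity applies (Combettes and Vũ, 2013). Adam's metrics need have neither property. We know of no earlier result giving convergence of its iterates on either class in Table 1.

On the geometric side, Manselli and Pucci (1991) bounded the length of steepest descent curves by charging it to the widths of a shrinking convex set. Daniilidis et al. (2015) extended the bound to all self-contracted curves, and Gupta et al. (2021) adapted the charging argument to gradient descent steps. Our Lemma 7 is a charging argument of this type. There are related results for other norms (Stepanov and Teplitskaya, 2017) and for relaxed self-contraction (Daniilidis et al., 2019). Our curves need not be self-contracted in any of these senses, since they may return to points already visited.

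Two further devices are borrowed. We remove momentum by a change of variables, as in Ghadimi et al. (2015) and Chen et al. (2019). We also sum the noise over time windows, as is done for Łojasiewicz functions by Tadić (2015) and by Dereich and Kassing (2021).

### 1.3 Organization

1. Section 2 gives the length bound for interrupted oblique descent.
2. Section 3 deduces convergence of $q$-regular methods.
3. Section 4 shows that Adam diverges for all remaining schedules.

Complete proofs are in Appendices A–C.

## 2 Interrupted Oblique Descent Has Finite Length

A preconditioner satisfying (1) keeps the direction of motion at a uniformly acute angle to the negative gradient. Noise interrupts this descent. The next theorem says that interruptions are amplified by at most a constant factor, independently of $f$.

**Theorem 3.** *For every $d\ge1$ and $c\in(0,1]$ there is a constant $B=B(d,c)$ with the following property. Let $f:\mathbb R^d\to\mathbb R$ be convex with $X^*\neq\emptyset$, and let $z:[0,T]\to\mathbb R^d$ be absolutely continuous. Suppose that on a Borel set $S\subseteq[0,T]$ there is a Borel choice of nonzero subgradients $h(t)\in\partial f(z(t))$ with*
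$$
\langle h(t),\dot z(t)\rangle\le-c\,\|h(t)\|\,\|\dot z(t)\|.
$$
*Then*
$$
\int_0^T\|\dot z\|\,dt\le B\Big(\operatorname{dist}(z(0),X^*)+\int_{[0,T]\setminus S}\|\dot z\|\,dt\Big).
$$

**Proof sketch.** A short interruption can raise $f$ substantially, and the recovery can be interrupted in turn. The difficulty is to show that these nested effects do not multiply without bound.

We colour the subgradient directions with finitely many colours and induct on the number of colours that occur. Cut the curve into minimal blocks that see every colour. Within a bounded number of blocks, the induction hypothesis controls all recoveries. After one complete block, the lower values of $f$ are confined to an approximate cone. This forces progress along one fixed linear functional, namely the centroid of the convex hull of the directions, and that progress telescopes. See Appendix A. ∎

## 3 Convergence of the Iterates

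We compare the iterates with a noiseless flow that is restarted at the current iterate after about $k^p$ steps. If the flow is stable over such a block, each restart is a jump of size about $\eta_kk^{p/2}$. These jumps are summable exactly when $\alpha+p/2>1$, and then Theorem 3 applies. There are two sources of stability.

### 3.1 On Convex Problems, $\alpha+q/2>1$ Suffices

**Theorem 4.** *If $\alpha+q/2>1$, the iterates of every $q$-regular method converge almost surely to a point of $X^*$ on every convex problem.*

**Proof sketch.** Take $p=q$. The metric then has bounded variation on each block, so monotonicity of $\partial f$ keeps the iterates near the flow. See Appendix B. ∎

### 3.2 On Smooth Problems, $\alpha>2/3$ and $\alpha+q>1$ Also Suffice

**Theorem 5.** *Let $\alpha>2/3$. On every smooth convex problem, the iterates converge almost surely to a point of $X^*$ in each of the following cases:*

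*(a) the method is $q$-regular and $\alpha+q>1$;*

*(b) $x_{k+1}=x_k-\eta_kP_kg_k$, where $P_k$ is any symmetric $\mathcal F_{k-1}$-measurable matrix satisfying (1).*

**Proof sketch.** Take $p=\alpha$. The step sizes then have bounded sum on each block, and Gronwall's inequality gives stability. In (a), the condition $\alpha+q>1$ makes the bias caused by changes of $P_k$ summable. See Appendix B. ∎

Part (b) places no limit on how fast the preconditioner changes. It covers RMSProp with a constant averaging weight, provided that the step uses $v_{k-1}$ in place of $v_k$.

## 4 Lower Bounds

**Theorem 6.** *Fix any $\eta,\varepsilon>0$ and $\beta\in[0,1)$.*

*(a) If $\alpha+q/2\le1$, there is a convex problem on which the iterates of Adam are unbounded with positive probability.*

*(b) If in addition $\alpha\le2/3$ or $\alpha+q\le1$, the problem can be taken to be smooth.*

*In both parts, $d\le2$, $G=2$, and the conditional law of $g_k$ depends only on $x_k$.*

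**Proof sketch.** If $\alpha\le1/2$, the noise alone causes divergence. If $\alpha+q\le1$, skewed noise creates a bias that is not summable.

In the remaining cases, we take a convex function of the sum of two coordinates. The first coordinate is noisier on one side of the line of minimizers, and the second is noisier on the other side. Adam therefore returns to the line along a different direction from each side, and successive crossings move it along the line in a fixed direction. See Appendix C. ∎

## 5 Discussion

Theorems 4–6 characterize the polynomial schedules under which Adam's iterates converge on convex problems with bounded unbiased gradient estimates. The results are qualitative. Our constant $B(d,c)$ is very large and yields no useful rate.

The last construction in Theorem 6 uses noise whose variance is discontinuous across $X^*$. The convergence region may be larger when $g_k$ is the gradient of a smooth convex loss at an independent sample. We leave that case open, along with unbounded gradient estimates and $\varepsilon=0$.

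## References

- A. Barakat and P. Bianchi. Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*, 2021.
- B. Bensaid, G. Poëtte, and R. Turpault. Convergence of the iterates for momentum and RMSProp for local smooth functions: adaptation is the key. Preprint, 2024.
- J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. AMS*, 2010.
- J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.
- T. Bonnesen and W. Fenchel. *Theorie der konvexen Körper*. Springer, 1934.
- H. Brezis. *Opérateurs maximaux monotones*. North-Holland, 1973.
- X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.
- P. L. Combettes and B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.*, 2013.
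- A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 2015.
- A. Daniilidis, R. Deville, and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *J. Optim. Theory Appl.*, 2019.
- A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. Preprint, 2021.
- E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *ECC*, 2015.
- C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.
- D. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.
- Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.
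- P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 1991.
- S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- N. Shazeer and M. Stern. Adafactor: adaptive learning rates with sublinear memory cost. *ICML*, 2018.
- E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. *J. London Math. Soc.*, 2017.
- V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.
- C. Traoré and E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. *Oper. Res. Lett.*, 2021.
- N. Xiao, X. Hu, X. Liu, and K.-C. Toh. Adam-family methods for nonsmooth optimization with convergence guarantees. *JMLR*, 2024.
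- F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.

## Appendix A. Proof of Theorem 3

### A.1 Increasing Sequences of Convex Functions

**Lemma 7.** *For all $d\ge0$ and $\sigma>0$ there is a constant $A(d,\sigma)\ge1$ with the following property. Let $F_0\le F_1\le\dots\le F_n\le F_0+\omega$ be finite convex functions on $\mathbb R^d$ whose subgradients lie in $[-1,1]^d$. For any points $w_1,\dots,w_n$, with $\Lambda=\sum_{i<n}\|w_{i+1}-w_i\|$,*
$$
\sum_{i=1}^n(F_i-F_{i-1})(w_i)\le\sigma\Lambda+A(d,\sigma)\,\omega.
$$

*Proof.* We induct on $d$. For $d=0$ the sum telescopes.

Let $d\ge1$. The convex conjugates satisfy $F_0^*\ge\dots\ge F_n^*\ge F_0^*-\omega$, so they share a convex domain $U\subseteq[-1,1]^d$. Put $\tau=\sigma/(4\sqrt d)$. Among the hyperplanes $\{u:u_j=l\tau\}$, with $j\le d$ and $l\in\mathbb Z$, let $\mathcal H$ consist of those that meet $U$. There are at most $N=d(2/\tau+1)$ of them. Define
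$$
F_i^H(w)=\max_{u\in H}\big(\langle u,w\rangle-F_i^*(u)\big),\qquad \widetilde F_i=\max_{H\in\mathcal H}F_i^H.
$$
The maxima are attained, by upper semicontinuity and boundedness of $U$. If $\mathcal H$ is empty, set $\widetilde F_i(w)=\langle u_0,w\rangle$ for one fixed $u_0\in U$.

We claim that $R_i=F_i-\widetilde F_i$ is $(\sigma/4)$-Lipschitz. If $\mathcal H$ is empty, then $U$ lies in one cube of side $\tau$, and the claim follows.

Otherwise, take a point $w$ at which both $F_i$ and $\widetilde F_i$ are differentiable. The concave function $u\mapsto\langle u,w\rangle-F_i^*(u)$ is maximized over $\mathbb R^d$ at $u'=\nabla F_i(w)$. Every maximizer over $\bigcup\mathcal H$ is a subgradient of $\widetilde F_i$ at $w$, so the only one is $u''=\nabla\widetilde F_i(w)$. If $\|u'-u''\|_\infty>\tau$, the segment $[u'',u']$ meets $\bigcup\mathcal H$ at a second point. By concavity that point is also a maximizer, a contradiction. Hence $\|\nabla R_i\|\le\tau\sqrt d$ almost everywhere, which proves the claim.

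Summing by parts and using $\widetilde F_n\ge\widetilde F_0$, we get
$$
\sum_i(R_i-R_{i-1})(w_i)\le(R_n-R_0)(w_1)+\tfrac\sigma2\Lambda\le\omega+\tfrac\sigma2\Lambda.
$$

For each $H$ we have $F_0^H\le\dots\le F_n^H\le F_0^H+\omega$. Therefore
$$
\widetilde F_i-\widetilde F_{i-1}\le\sum_{H\in\mathcal H}(F_i^H-F_{i-1}^H).
$$
If $H=\{u_j=l\tau\}$, then $F_i^H$ is $l\tau$ times the $j$th coordinate plus a convex function of the other $d-1$ coordinates. The subgradients of the latter function lie in $[-1,1]^{d-1}$. Applying the induction hypothesis to each $H$, with parameter $\sigma/(2N)$, proves the lemma with $A(d,\sigma)=1+NA(d-1,\sigma/(2N))$. ∎

### A.2 Progress Along a Linear Functional

Prepend to the curve the segment from the nearest minimizer to $z(0)$, and count this segment outside $S$. Then parametrize by arc length. After discarding a null subset of $S$, we are in the following setting.

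The curve $t\mapsto z_t$ is $1$-Lipschitz. At each $t\in S$ it is differentiable, and there is a normalized subgradient $n_t$, Borel in $t$, with
$$
\langle n_t,\dot z_t\rangle\le-c,\qquad\qquad f(w)\le f(z_t)\ \Longrightarrow\ \langle n_t,w-z_t\rangle\le0. \tag{3}
$$
These properties persist if $S$ is replaced by a Borel subset.

Write $\operatorname{bad}(I)=|I\setminus S|$. Call an interval $[a,b]$ *raised* if $f(z_t)\ge f(z_a)$ for all $t\in[a,b]$. The curve now starts at a minimizer, so its whole time interval is raised. It suffices to prove that
$$
|J|\le B\operatorname{bad}(J)\quad\text{for every raised interval }J. \tag{4}
$$

A time $t$ is a *record* of $I=[a,b]$ if $f(z_t)=\min_{s\in[a,t]}f(z_s)$. The records form a closed set containing $a$. Let $\theta(I)$ be the measure of the other times in $I$. The running minimum is constant on each component of these other times, so the closure of each component is raised.

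Set $A=A(d,c/8)$ and $\gamma=c/(8A(d+1))$.

**Lemma 8.** *Let $I=[a,b]$. Let $K$ be a nonempty compact convex subset of the unit ball that contains $n_t$ for all $t\in S\cap I$. Write $H(w)=\max_{u\in K}\langle u,w\rangle$, and let $\ell$ be the centroid of $K$ in its affine hull. Suppose that, for some $r\in[0,|I|]$ and $\sigma>0$,*
$$
H(w-z_a)\le r+\sigma\|w-z_a\|\quad\text{whenever}\quad f(w)\le\min_{t\in[a,a+r]}f(z_t). \tag{5}
$$
*If $f(y)\le\min_{t\in I}f(z_t)$ and $D\ge\max\{|I|,\|y-z_a\|\}$, then*
$$
\gamma|I|\le\langle\ell,z_a-y\rangle+r+\sigma D+\theta(I)+\operatorname{bad}(I).
$$

*Proof.* Put $r'=r+\sigma D$. By (5), $H(y-z_a)\le r'$. We also have $H(z_t-z_a)\le r'$ at every record $t$. For $t\ge a+r$ this follows from (5), and for $t<a+r$ it follows from the Lipschitz bound.

Let $S'$ be the set of records in $S$. All but countably many $t\in S'$ are limits of $S'$ from the left. By (3), each such $t$ is the right endpoint of arbitrarily short intervals $[s,t]$ with $s\in S'$ and
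$$
\langle n_t,z_s-z_t\rangle\ge\tfrac c2(t-s).
$$
Vitali's covering theorem gives finitely many disjoint intervals $[s_i,t_i]$ of this kind with total length at least $|S'|/2$. List them in increasing order, and define
$$
F_0(w)=\max\{0,H(w-z_a)-r'\},\qquad F_i(w)=\max\{F_{i-1}(w),\langle n_{t_i},w-z_{t_i}\rangle\}.
$$
These functions are convex and $1$-Lipschitz. The time $s_i$ is a record later than $t_1,\dots,t_{i-1}$, so (3) gives $F_{i-1}(z_{s_i})=0$. Hence
$$
\sum_i(F_i-F_{i-1})(z_{s_i})\ge\tfrac c4|S'|\ge\tfrac c4\big(|I|-\theta(I)-\operatorname{bad}(I)\big). \tag{6}
$$

Let $\omega=r'+H(z_a-y)$. This is nonnegative, because $H(z_a-y)\ge-H(y-z_a)$. Applying (3) to $y$ gives
$$
\langle n_{t_i},w-z_{t_i}\rangle\le\langle n_{t_i},w-y\rangle\le H(w-z_a)+H(z_a-y)\le F_0(w)+\omega.
$$
By Lemma 7, the left side of (6) is therefore at most $\frac c8|I|+A\omega$.

The Minkowski–Radon centroid inequality states that $\ell-(u-\ell)/d\in K$ for every $u\in K$ (Bonnesen and Fenchel, 1934). Taking inner products with $y-z_a$ and maximizing over $u$ gives
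$$
H(z_a-y)\le d\,H(y-z_a)+(d+1)\langle\ell,z_a-y\rangle.
$$
Thus $\omega\le(d+1)(r'+\langle\ell,z_a-y\rangle)$. Combining these bounds and using $2\gamma\le1$ proves the lemma. ∎

### A.3 Induction on the Number of Colours

Set $\sigma=\gamma/8$ and $M=\lceil4/\gamma\rceil$. Partition the unit sphere into finitely many Borel sets of diameter at most $\sigma$. The *colour* of $t\in S$ is the set containing $n_t$. The number of colours depends only on $d$ and $c$.

We prove (4), with a constant $B_m\ge1$, for all curves, all sets $S$ and all raised intervals in which at most $m$ colours occur. Write $J=[0,T]$. By inner regularity, we may assume that the times of each colour form a compact set, since arranging this increases $\operatorname{bad}(J)$ by an arbitrarily small amount.

**One colour.** If $S\cap J$ is empty, there is nothing to prove. Otherwise let $t$ be its last point. By (3) and $\sigma\le c/2$,
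$$
0\le\langle n_t,z_t-z_0\rangle=\int_0^t\langle n_t,\dot z_s\rangle\,ds\le-\tfrac c2|S\cap J|+\operatorname{bad}(J).
$$
So we can take $B_1=1+2/c$.

**Blocks.** Suppose that exactly $m\ge2$ colours occur in $J$. Call a subinterval *full* if all $m$ occur in it. Put $\tau_0=0$, and let $\tau_{i+1}$ be the first time at which $[\tau_i,\tau_{i+1}]$ is full. The colour classes are disjoint compact sets, so full intervals have length bounded below. We obtain finitely many full blocks, followed by a final block that is not full. With its right endpoint removed, each block contains at most $m-1$ colours.

Let $B'=B_{m-1}^{M+1}$. We claim that
$$
|I|\le B'\operatorname{bad}(I)\quad\text{for every raised }I\text{ lying in at most }M+1\text{ consecutive blocks}. \tag{7}
$$
To see this, split $I$ at the block boundaries into parts $I_1,I_2,\dots$, and put $L_i=|I_1\cup\dots\cup I_i|$ and $L_0=0$. Each such prefix is raised. Remove from $S$ the first $i-1$ parts and the right endpoint of $I_i$. At most $m-1$ colours remain in the prefix, so
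$$
L_i\le B_{m-1}\big(L_{i-1}+\operatorname{bad}(I_i)\big).
$$
Iterating gives (7). Applying (7) to the components of non-record times, we also get $\theta(I)\le B'\operatorname{bad}(I)$ for every interval $I$ lying in at most $M+1$ consecutive blocks.

**Pieces.** Choose a residue class modulo $M$ such that the full blocks with index in that class have total length at most $T/M$. If the class contains no full block, then $J$ has at most $M$ blocks and (7) finishes the proof.

Otherwise, cut $J$ at the left endpoints $a_1<\dots<a_N$ of the chosen blocks. Let $r_i$ be the lengths of these blocks, and put $a_{N+1}=T$. Each resulting piece has at most $M+1$ blocks. The initial piece $[0,a_1]$ is raised, so $a_1\le B'\operatorname{bad}(J)$.

Let $K$ be the closed convex hull of $\{n_t:t\in S\cap J\}$. Each piece $I^{(i)}=[a_i,a_{i+1}]$ satisfies (5) with $r=r_i$. Indeed, for any $t\in S\cap J$, the first block of the piece contains a time $t'$ of the same colour. For $w$ as in (5), property (3) gives
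$$
\langle n_t,w-z_{a_i}\rangle\le\langle n_{t'},w-z_{t'}\rangle+r_i+\sigma\|w-z_{a_i}\|\le r_i+\sigma\|w-z_{a_i}\|.
$$

For $i<N$, apply Lemma 8 with $D=|I^{(i)}|$, taking $y$ to be the position at the last record of $I^{(i)}$. Since $\|y-z_{a_{i+1}}\|\le\theta(I^{(i)})$, we obtain
$$
\gamma|I^{(i)}|\le\langle\ell,z_{a_i}-z_{a_{i+1}}\rangle+r_i+\sigma|I^{(i)}|+3B'\operatorname{bad}(I^{(i)}).
$$
For $i=N$, take $y=z_0$ and $D=T$, which is allowed because $J$ is raised:
$$
\gamma|I^{(N)}|\le\langle\ell,z_{a_N}-z_0\rangle+r_N+\sigma T+2B'\operatorname{bad}(I^{(N)}).
$$
The inner products add up to $\langle\ell,z_{a_1}-z_0\rangle\le a_1$. Therefore
$$
\gamma T\le2a_1+\frac TM+2\sigma T+3B'\operatorname{bad}(J)\le\frac{\gamma T}2+5B'\operatorname{bad}(J).
$$
This proves (4) with $B_m=10B'/\gamma$, and completes the proof of Theorem 3. ∎

## Appendix B. Proofs of Theorems 4 and 5

In the remaining appendices, $C$ and $c$ denote positive deterministic constants that do not depend on the iteration or block index.

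### B.1 Removing Momentum

Put $\kappa=\beta/(1-\beta)$, $\eta_0=\eta_1$, $Q_k=P_{k-1}$ and $y_k=x_k-\kappa\eta_{k-1}P_{k-1}m_{k-1}$. The identity $g_k=m_k+\kappa(m_k-m_{k-1})$ gives
$$
y_{k+1}=y_k-\eta_kQ_kg_k+e_k, \tag{8}
$$
where
$$
e_k=-\eta_k(P_k-P_{k-1})(g_k+\kappa m_{k-1})+\kappa(\eta_{k-1}-\eta_k)P_{k-1}m_{k-1}. \tag{9}
$$
With $\Delta_k=\|P_k-P_{k-1}\|+1/k$, we have
$$
\|x_k-y_k\|\le C\eta_k,\qquad\|e_k\|\le C\eta_k\Delta_k. \tag{10}
$$
If $\alpha+q>1$, applying (2) on dyadic ranges shows that $\sum_k\|e_k\|\le C$.

In the setting of Theorem 5(b), we instead take $y_k=x_k$, $Q_k=P_k$ and $e_k=0$. In all cases, $y_k$ and $Q_k$ are $\mathcal F_{k-1}$-measurable.

### B.2 The Restarted Flow

Take $p=q$ for Theorem 4 and $p=\alpha$ for Theorem 5. In both cases $\alpha+p/2>1$. Let $k_1=1$ and $k_{j+1}=k_j+\lceil k_j^p\rceil\le2k_j$. Block $j$ consists of the steps $k_j\le k<k_{j+1}$. With $\rho_k=k^{p/2-\alpha}$,
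$$
\sum_{k\in\text{block }j}\eta_k^2\le C\rho_{k_j}^2,\qquad\qquad\sum_j\rho_{k_j}\le C\sum_kk^{-\alpha-p/2}<\infty. \tag{11}
$$

Let $t_k=\sum_{1\le i<k}\eta_i$. On block $j$, start from $z(t_{k_j})=y_{k_j}$ and solve
$$
\dot z(t)=-Q_kh(t),\qquad h(t)\in\partial f(z(t)),\qquad\text{for a.e. }t\in[t_k,t_{k+1}].
$$
On each step, this is the subgradient flow of $f$ in the inner product defined by $Q_k^{-1}$. It has a unique absolutely continuous solution (Brezis, 1973), and its speed is at most $G/\mu$.

Let $\bar h_k$ be the average of $h$ over $[t_k,t_{k+1}]$, which is $\mathcal F_{k-1}$-measurable. For $k_j\le k\le k_{j+1}$, put $u_k=y_k-z(t_k)$, using the flow of block $j$. Then $u_{k_j}=0$ and
$$
u_{k+1}=u_k-\eta_kQ_k(g_k-\bar h_k)+e_k. \tag{12}
$$
Let $E_j=\|u_{k_{j+1}}\|$ and $E_j^*=\max_{k_j\le k\le k_{j+1}}\|u_k\|$. It suffices to prove that, almost surely,
$$
\sum_jE_j<\infty\qquad\text{and}\qquad E_j^*\to0. \tag{13}
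$$

To see why, join the end of each flow to the start of the next by a segment, which has length $E_j$. Let $S$ be the set of flow times at which the differential equation holds and $h(t)\ne0$. By (1), the angle condition of Theorem 3 holds on $S$ with constant $\mu^2$. The length travelled outside $S$ is $\sum_jE_j$.

Applying Theorem 3 to every initial part shows that the whole curve has finite length. It therefore converges to some $x_\infty$. By (10) and (13), $x_k\to x_\infty$.

Finite length also gives $\int\|h(t)\|\,dt<\infty$, while the total flow time is $\sum_k\eta_k=\infty$. So $h(t)\to0$ along a sequence of times tending to infinity. The graph of $\partial f$ is closed, and hence $0\in\partial f(x_\infty)$.

### B.3 Proof of (13) for Theorem 4

During step $k$, monotonicity of $\partial f$ gives $\langle h_k-h(t),x_k-z(t)\rangle\ge0$. Also $\|x_k-z(t)-u_k\|\le C\eta_k$. Averaging over $t$ yields
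$$
\langle h_k-\bar h_k,u_k\rangle\ge-C\eta_k.
$$
Put $W_k=\langle Q_k^{-1}u_k,u_k\rangle$ and $u_k'=u_k-\eta_kQ_k(g_k-\bar h_k)$. Expanding the square, we get
$$
\mathbb E\big[\langle Q_k^{-1}u_k',u_k'\rangle\mid\mathcal F_{k-1}\big]\le W_k+C\eta_k^2.
$$
By (1), $Q_{k+1}^{-1}\preceq(1+C\Delta_k)Q_k^{-1}$. By (10), $\|e_k\|\|u_k'\|\le C\Delta_k(\eta_k^2+\|u_k'\|^2)$. Since $\Delta_k$ is bounded, there is a constant $C_1$ with
$$
W_{k+1}\le(1+C_1\Delta_k)\big(\langle Q_k^{-1}u_k',u_k'\rangle+C\eta_k^2\big).
$$

Let $\Pi_k=\prod_{i=k_j}^{k-1}(1+C_1\Delta_i)$, which is $\mathcal F_{k-1}$-measurable. Because $p=q$, condition (2) gives $1\le\Pi_k\le C$ throughout the block. The process $Z_k=W_k/\Pi_k$ starts at zero and satisfies
$$
\mathbb E[Z_{k+1}\mid\mathcal F_{k-1}]\le Z_k+C\eta_k^2.
$$
Thus $Z_k+C\sum_{i=k}^{k_{j+1}-1}\eta_i^2$ is a nonnegative supermartingale. By (11) and the maximal inequality, for every $a>0$,
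$$
\mathbb EE_j\le C\rho_{k_j},\qquad\mathbb P(E_j^*>a)\le C\rho_{k_j}^2/a^2.
$$
Now (11) and the Borel–Cantelli lemma give (13). ∎

### B.4 Proof of (13) for Theorem 5

Smoothness gives $\|h_k-\bar h_k\|\le C(\|u_k\|+\eta_k)$. Because $p=\alpha$, the step sizes in each block sum to at most $C$. The discrete Gronwall inequality applied to (12) yields
$$
E_j^*\le C\max_{k\in\text{block }j}\Big\|\sum_{i=k_j}^k\eta_iQ_i(g_i-h_i)\Big\|+C\sum_{k\in\text{block }j}\big(\eta_k^2+\|e_k\|\big).
$$
By Doob's inequality, the first term has expectation at most $C\rho_{k_j}$. The second terms have bounded sum over $j$. Hence $\sum_j\mathbb EE_j^*<\infty$, which implies (13). ∎

## Appendix C. Proof of Theorem 6

Write $\varphi(v)=1/(\sqrt v+\varepsilon)$. Since $\delta_1=1$, each $v_k$ is a convex combination of $g_1^2,\dots,g_k^2$. We use (8)–(10) throughout, for $k\ge2$.

### C.1 The Case $\alpha\le1/2$

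Take $f=0$ on $\mathbb R$, and let the $g_k$ be independent uniform signs. Then $P_k=\varphi(1)$ for $k\ge1$, so $\sum_k|e_k|<\infty$. Since $\sum_k\eta_k^2=\infty$, the partial sums of $\eta_kg_k$ are almost surely unbounded. The same then holds for $y_k$ and $x_k$.

From now on $\alpha>1/2$, so every martingale with increments $O(\eta_k)$ converges almost surely.

### C.2 The Case $\alpha+q\le1$

Take $f=0$ on $\mathbb R$. Let the $g_k$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Their first three moments are $0$, $2$ and $2$.

The weights defining $v_k$ are nondecreasing in the sample index, because $(i+1)^q-1\le i^q$. They are therefore all at most $k^{-q}$. Hoeffding's inequality and the Borel–Cantelli lemma give $v_k\to2$ almost surely.

Since $v_k\in[1,4]$,
$$
P_k-P_{k-1}=\varphi'(v_{k-1})\,\delta_k(g_k^2-v_{k-1})+O(\delta_k^2).
$$
Moreover,
$$
\mathbb E\big[(g_k^2-v_{k-1})(g_k+\kappa m_{k-1})\mid\mathcal F_{k-1}\big]=2+\kappa m_{k-1}(2-v_{k-1})\to2.
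$$
By (8) and (9),
$$
\mathbb E[y_{k+1}-y_k\mid\mathcal F_{k-1}]=\eta_k\delta_k\big(2|\varphi'(2)|+o(1)\big)+O(\eta_k/k).
$$
These terms sum to $+\infty$, while the martingale part of $y_k$ converges. Thus $x_k\to+\infty$ almost surely.

### C.3 The Remaining Cases

Now $\alpha>1/2$ and $\alpha+q>1$. Take $p=q$ for part (a) and $p=\max\{\alpha,q\}$ for part (b). The hypotheses give
$$
\alpha+p/2\le1,\qquad p<1,\qquad q>p/2.
$$
For the last inequality when $p=\alpha>q$, note that $q>1-\alpha\ge\alpha/2$. Define
$$
\nu=\frac p{2\alpha-p},\qquad\rho_k=k^{p/2-\alpha},\qquad\lambda_k=k^{-\alpha-p/2}.
$$
Then $\rho_k$ decreases to zero, and
$$
\rho_k^\nu=k^{-p/2},\qquad\eta_k=o(\rho_k),\qquad\eta_k^2/\rho_k=O(\lambda_k),\qquad\eta_k\delta_k=o(\lambda_k),\qquad\sum_k\lambda_k=\infty. \tag{14}
$$

**Construction.** Let $\mathbf 1=(1,1)$, and define
$$
\psi(s)=\operatorname{sign}(s)\min\{|s|^\nu,1/2\},\qquad f(x)=\int_0^{\langle\mathbf 1,x\rangle}\psi(s)\,ds.
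$$
The function $f$ is convex and Lipschitz, and is minimized on a line. In part (b) we have $\nu\ge1$, so its gradient is Lipschitz.

Write $s_k=\langle\mathbf 1,x_k\rangle$. Let $\chi_k=1$ if $s_k\ge0$, and $\chi_k=-1$ otherwise. The two coordinates of $g_k$ have magnitudes $\sqrt{2+\chi_k}$ and $\sqrt{2-\chi_k}$. Their signs are conditionally independent, with probabilities chosen so that each coordinate has mean $\psi(s_k)$. Thus $g_k$ is unbiased and $\|g_k\|=2$.

It follows that $v_k=(2+\zeta_k,2-\zeta_k)$, where
$$
\zeta_k=(1-\delta_k)\zeta_{k-1}+\delta_k\chi_k\in[-1,1].
$$
In particular $\|e_k\|=O(\eta_k\delta_k)$, which is summable, and
$$
s_k(\zeta_k-\zeta_{k-1})=\delta_k|s_k|(1-\chi_k\zeta_{k-1})\ge0. \tag{15}
$$
The variable $\tilde s_k=\langle\mathbf 1,y_k\rangle=s_k+O(\eta_k)$ satisfies
$$
\tilde s_{k+1}-\tilde s_k=-\eta_k\langle\mathbf 1,Q_kg_k\rangle+O(\eta_k\delta_k). \tag{16}
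$$
The first term on the right has conditional mean $-\eta_k\operatorname{tr}(Q_k)\psi(s_k)$.

Define the nonnegative quantities
$$
D_k=\begin{cases}s_k(\zeta_k-\zeta_{k-1})&\text{if }p=q,\\ \eta_k|\psi(s_k)|&\text{if }p>q.\end{cases}
$$

**Step 1: on the event that $(x_k)$ is bounded, $\sum_kD_k<\infty$ almost surely.** Put
$$
\vartheta(\zeta)=\frac{\varphi(2-\zeta)}{\varphi(2+\zeta)+\varphi(2-\zeta)},\qquad w_k=(0,1)-\vartheta(\zeta_{k-1})\mathbf 1.
$$
Then $c\le\vartheta'\le C$ on $[-1,1]$, and $\langle w_k,Q_k\mathbf 1\rangle=0$. By (8),
$$
\langle w_{k+1},y_{k+1}\rangle-\langle w_k,y_k\rangle=-\eta_k\langle w_k,Q_kg_k\rangle-s_k\big(\vartheta(\zeta_k)-\vartheta(\zeta_{k-1})\big)+O(\eta_k\delta_k).
$$
The first term on the right is a martingale difference of size $O(\eta_k)$. By (15), the second is at most $-c\,s_k(\zeta_k-\zeta_{k-1})$. Boundedness of the iterates therefore forces
$$
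\sum_ks_k(\zeta_k-\zeta_{k-1})<\infty. \tag{17}
$$
This proves the claim if $p=q$.

If $p>q$, then $p=\alpha$ and $\nu=1$, so $\eta_k|\psi(s_k)|\le C\delta_k|s_k|$. By (15) and (17),
$$
\sum_k\eta_k\operatorname{tr}(Q_k)\big(|\psi(s_k)|-\zeta_{k-1}\psi(s_k)\big)<\infty.
$$
We also have
$$
\zeta_k\tilde s_{k+1}-\zeta_{k-1}\tilde s_k=s_k(\zeta_k-\zeta_{k-1})-\eta_k\zeta_{k-1}\langle\mathbf 1,Q_kg_k\rangle+O(\eta_k\delta_k).
$$
Sum this identity and remove the convergent martingale part. It follows that $\sum_k\eta_k\operatorname{tr}(Q_k)\zeta_{k-1}\psi(s_k)$ has bounded partial sums. Adding the two series proves the claim.

**Step 2: $s_k$ is often of order $\rho_k$.** Let $U_k(s)=\sqrt{\rho_k^2+s^2}$. Then $U_{k+1}\le U_k$, $|U_k'|\le1$ and $0\le U_k''\le1/\rho_k$. Taylor's theorem, (14) and (16) give
$$
\mathbb E[U_{k+1}(\tilde s_{k+1})\mid\mathcal F_{k-1}]-U_k(\tilde s_k)\le-\eta_k\operatorname{tr}(Q_k)\psi(s_k)U_k'(s_k)+C\lambda_k.
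$$
The product $\psi U_k'$ is nonnegative. For fixed $K\ge1$ and all large $k$, it is at least $K^\nu k^{-p/2}/\sqrt2$ when $|s|>K\rho_k$. The right side is thus at most
$$
\lambda_k\big(C-cK^\nu\,\mathbb I\{|s_k|>K\rho_k\}\big),
$$
with $c$ and $C$ independent of $K$. Fix $K$ with $cK^\nu\ge2C$. Taking expectations and summing, we obtain
$$
\sum_{k\le N}\lambda_k\,\mathbb P(|s_k|\le K\rho_k)\ge\frac12\sum_{k\le N}\lambda_k-O(1). \tag{18}
$$

**Step 3: from such a position, a crossing has probability bounded below.** Fix a large $k$, put $n=\lceil k^p\rceil=o(k)$, and condition on a history with $|s_k|\le K\rho_k$. Divide the steps $k,\dots,k+4n-1$ into four equal quarters. For a constant $R$ chosen below, let $\mathcal E$ be the event that

- $|s_i|\le2R\rho_k$ at all of these steps,
- $s_i\le-\rho_k$ throughout the second quarter, and
- $s_i\ge\rho_k$ throughout the fourth quarter.

Define a second law $\widetilde{\mathbb P}$ on these steps by changing only the probabilities of the signs. Under it, both coordinates of $g_i$ have conditional mean $\tilde\psi_i$, where $-\eta_i\operatorname{tr}(Q_i)\tilde\psi_i$ equals
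$$
-R\rho_k/n,\qquad0,\qquad2R\rho_k/n,\qquad0
$$
on the four quarters respectively. These means are $O(Rn^{-1/2})$, so the law is well defined for large $k$.

Under $\widetilde{\mathbb P}$, Doob's inequality shows that the martingale part of (16) stays within $C_2\rho_k$ with probability at least $1/2$. The constant $C_2$ does not depend on $R$. By (14), the accumulated error terms and the differences $s_i-\tilde s_i$ are $o(\rho_k)$. Choosing $R=K+C_2+2$ gives $\widetilde{\mathbb P}(\mathcal E)\ge1/2$.

When $|s_i|\le2R\rho_k$, the true mean $\psi(s_i)$ is also $O(n^{-1/2})$. Both laws then give each sign pattern probability $1/4+O(n^{-1/2})$. So the likelihood ratio of such a step has conditional second moment at most $1+C/n$ under $\mathbb P$. The condition on $s_i$ is determined before step $i$, so successive conditioning and the Cauchy–Schwarz inequality give
$$
\tfrac14\le\widetilde{\mathbb P}(\mathcal E)^2\le(1+C/n)^{4n}\,\mathbb P(\mathcal E).
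$$
Hence $\mathbb P(\mathcal E)\ge c$.

On $\mathcal E$, for a constant $c_1>0$,
$$
\sum_{i=k}^{k+4n-1}D_i\ge c_1\rho_k. \tag{19}
$$
If $p>q$, this follows from the fourth quarter alone, because $\nu=1$ and $n\eta_k\ge c$.

If $p=q$, the product of $1-\delta_i$ over any quarter tends to $e^{-1}$. So $1-\zeta\ge1$ after the second quarter, and $1-\zeta\ge e^{-1}-o(1)$ after the third. During the fourth quarter, $\zeta$ increases by at least $e^{-1}(1-e^{-1})-o(1)>1/5$ while $s_i\ge\rho_k$. This gives (19).

**Step 4: conclusion.** Let $I_k$ be the indicator that (19) holds for the window starting at $k$. By (18) and Step 3, the ratios
$$
\frac{\sum_{k\le N}\lambda_kI_k}{\sum_{k\le N}\lambda_k}\in[0,1]
$$
have expectations bounded away from zero for large $N$. By the reverse Fatou lemma, $\sum_k\lambda_kI_k=\infty$ with positive probability.

Each index $i$ lies in $O(i^p)$ windows, all starting at indices comparable to $i$. Since $\lambda_k=k^{-p}\rho_k$, it follows that $\sum_k\lambda_kI_k\le C\sum_iD_i$. Thus $\sum_iD_i=\infty$ with positive probability. By Step 1, the iterates are almost surely unbounded on that event. ∎
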